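\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem*{itheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hmin}{H_{\infty}}
\newcommand{\Havg}{\widetilde{H}_{\infty}}

\begin{document}

\title{How Many Spoiled Bits Do Strong Chain Rules for Min-Entropy Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-entropy obeys the chain rule when the marginals involved are flat. Sk\'orski (2017) proposed to enforce flatness by revealing a little information about the source. For $t$ blocks over an alphabet of size $M=2^n$, accuracy $\delta$ and error probability $\epsilon$, his bound is $t\cdot O(\log n+\log\log(1/\epsilon)+\log(t/\delta))$ bits.

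We give sharper upper bounds and complement them with lower bounds. Let $0<\delta\le 1$ and $0<\epsilon\le 1/4$. To make all prefixes flat within a factor $2^\delta$, it suffices to spoil $t\log h_M+\log(t/\delta)+\log\log(1/\epsilon)+O(1)$ bits, where $h_M$ is the $M$-th harmonic number. Some sources need $t(\log h_M-\delta)-1$ bits.

Our main result treats any union-closed family of $m$ marginals. For fixed $t$, $\delta$ and $\epsilon$, the worst-case cost of flattening them all is $m\log n\pm O(1)$ bits. In particular, $(2^t-1)\log n+O_{t,\delta,\epsilon}(1)$ bits give the chain rule within $\delta$ for all subsets of blocks at once. The earlier decompositions of Alon, Newman, Shen, Tardos and Vereshchagin (2007) and of Matveev and Romashchenko (2026) flatten all marginals within a constant factor depending on $t$. We bring this factor arbitrarily close to $1$, with the optimal order of the number of parts.
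\end{abstract}

\section{Introduction}

\subsection{Chain Rules and Flat Distributions}

The identity
\begin{align}\label{eq:chain}
H(Z|Y)=H(Y,Z)-H(Y)
\end{align}
is always true for Shannon entropy, while for min-entropy its two sides can be far apart. They do agree when both $Y$ and $(Y,Z)$ are flat, that is, uniform on their supports. One can therefore try to cut a source into a few pieces with nearly flat marginals, and use \eqref{eq:chain} on each piece. The name of the piece is \emph{spoiling knowledge} in the sense of \cite{BBCM95}. Revealing it costs entropy, so it should be short.

\subsection{Need for Sharp Bounds}

This approach to min-entropy is due to Sk\'orski \cite{Sko17}. Let $X=(X_1,\ldots,X_t)$ have blocks in an alphabet of size $M=2^n$. His Theorem~1 gives disjoint sets $B$ of total probability at least $1-\epsilon$, indexed by
\begin{align}\label{eq:old}
t\cdot O\big(\log n+\log\log(1/\epsilon)+\log(t/\delta)\big)
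\end{align}
bits, such that for all $x,x'\in B$ and all $i$
\begin{align}\label{eq:oldflat}
p_X(x_i|x_{<i})\le 2^{O(\delta)}\,p_X(x'_i|x'_{<i}).
\end{align}
He leaves the optimization of \eqref{eq:old}, and lower bounds, to later work.

The conclusion also needs strengthening. A chain rule on $B$ concerns the probabilities \emph{after} conditioning on $B$, and \eqref{eq:oldflat} does not control them. For example, if $X$ is uniform then every set $B$ satisfies \eqref{eq:oldflat}. Moreover, flatness of the prefixes $X_{\le i}$ does not imply flatness of other marginals $X_I$. All our results are about the conditioned source.

\subsection{Our Contribution}

Let $h_M=1+\frac12+\cdots+\frac1M$, so that $\log h_M=\log n\pm O(1)$.

\begin{itheorem}[Informal: the cost of flatness]
Let $0<\delta\le1$ and $0<\epsilon\le1/4$. We ask that, except with probability $\epsilon$, given marginals of $X$ be flat within a factor $2^\delta$ conditioned on the spoiled bits.
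\begin{enumerate}[(a)]
\item For the $t$ prefixes it suffices to spoil
\[
t\log h_M+\log(t/\delta)+\log\log(1/\epsilon)+O(1)
\]
bits, and some sources need $t(\log h_M-\delta)-1$ bits.
\item For a union-closed family of $m$ nonempty index sets it suffices to spoil
\[
m\log n+(2m-1)\log\tfrac1\delta+\log\log\tfrac1\epsilon+O_t(1)
\]
bits, and some sources need $m\log n-O_t(1)$ bits.
\end{enumerate}
In the upper bounds the spoiled bits are a function of $X$. The lower bounds allow them to be randomized.
\end{itheorem}

The precise statements are Theorems~\ref{thm:prefix} and~\ref{thm:main}. In (a), each of the terms $\log t$, $\log(1/\delta)$ and $\log\log(1/\epsilon)$ is paid once, whereas \eqref{eq:old} pays it $t$ times. For $\delta=1/t$ our two bounds differ by $O(\log t+\log\log(1/\epsilon))$. At that accuracy and fixed $\epsilon$, the optimal rate is thus exactly $\log h_M$ bits per block, for every alphabet.

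Part (b) is the main result. For fixed $t,\delta,\epsilon$ it determines the number of pieces up to a constant factor. The term $O_t(1)$ is large, so this part is meant for a few long blocks.

\subsubsection{Our Tools}

Part (a) follows by pruning a tree. The upper bound in (b) is harder, because correcting one marginal disturbs the others. We reduce it to finding a large subset of a given set in which, for each projection, all fibers have almost the same size. This takes three steps.

\paragraph{Coarse partition}
A potential argument from \cite{ANSTV07} makes fiber sizes equal up to a constant. We record their logarithms in an integer \emph{profile}.

\paragraph{Removing weak dependencies}
If one projection leaves only a few possibilities for another, we thin the set at random until it leaves just one. A thinning may lose a factor of order $n$, but the profiles that need it are correspondingly rare. An encoding argument shows that the exponent of $n$ does not increase.

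\paragraph{Equalizing by M\"obius inversion}
Finally we delete whole fibers at random, in all projections at once. The probabilities are chosen so that the surviving fibers of each projection have exactly the same expected size. The previous step guarantees concentration.

\subsection{Related Works}

The closest result to (b) is due to Alon, Newman, Shen, Tardos and Vereshchagin \cite[Theorem 3]{ANSTV07}. They partition a finite $t$-dimensional set $A$ into $(\log|A|)^{\alpha_t}$ parts, in each of which parallel sections of every projection have equal sizes up to a factor $\beta_t$. Here $\alpha_t$ and $\beta_t$ are constants depending on $t$. Matveev and Romashchenko \cite[Theorem 4.2.A]{MR26} deduce a decomposition of random variables, which inherits such a factor. These results give chain rules with an error depending on $t$, while we reach any error $\delta>0$. To our recollection, \cite{ANSTV07} also studies a weaker, averaged notion of uniformity and gives lower bounds for partitions of sets. We therefore claim no priority for the exponential growth of the exponent in $t$.

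For prefixes, the closest result is Bourgain's regularization in the form given by Keleti and Shmerkin \cite[Lemma 3.4, Corollary 3.5]{KS19}. For integer $n$ it finds an event of probability at least $(2n+2)^{-t}$, conditioned on which each next-block probability is fixed up to a factor $2$. Prefix probabilities are then fixed up to $2^t$. We borrow their bottom-up pruning and greedy exhaustion. Part (a) lowers $2n+2$ to $h_M$ and the factor $2^t$ to $2^\delta$.

Random deletion of vertices and edges is used to equalize degrees in graphs by Chakraborti, Janzer, Methuku and Montgomery \cite[Lemma 3]{CJMM24}. Our last step is a one-round version of that idea for many overlapping projections. The use of packings for lower bounds was suggested in \cite{Sko17}.

\subsection{Applications}

For fixed $t$ and any $\beta>1$, we show that the partition theorem of \cite{ANSTV07} holds with $\beta_t=\beta$ and $O_{t,\beta}(\log^{2^t-1}|A|)$ parts. We also show that the chain rule for arbitrary subsets of earlier blocks, stated in \cite[Corollary 1(a)]{Sko17}, cannot be achieved within the budget \eqref{eq:old}. The sampling argument of that paper needs only a one-sided inequality, and we obtain this from (a).

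\subsection{Organization}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:aux} collects elementary lemmas. Both theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

We write $\log$ for the binary logarithm, $[k]=\{1,\ldots,k\}$ and $h_k=\sum_{j\le k}1/j$. The alphabet $\cX$ has size $M\ge2$, and $n=\log M$ need not be an integer. A \emph{source} is a random variable $X$ on $\cX^t$. For $I\subseteq[t]$, the restriction of a tuple $x$ to $I$ is $x_I$.

An \emph{$I$-fiber} of a set $B$ of $t$-tuples is a nonempty set of the form $\{x\in B:x_I=y\}$. The number of $I$-fibers is $\nu_I(B)$. We call $B$ a \emph{regular tree} with degrees $d_1,\ldots,d_t$ if every prefix of length $i-1$ occurring in $B$ extends to exactly $d_i$ prefixes of length $i$. Equivalently, for each $i$ all $[i]$-fibers have the same size.

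The letter $\cF$ denotes a nonempty family of nonempty subsets of $[t]$, and $m=|\cF|$. It is \emph{union-closed} if $I\cup J\in\cF$ for all $I,J\in\cF$. Two examples are the prefix family $\cP=\{[1],\ldots,[t]\}$ and the family of all nonempty subsets.

\subsection{Entropies, Flatness}

Shannon entropy is denoted by $H_1$.

\begin{definition}[Min-entropies, see \cite{DORS08}]
We put $\Hmin(Y)=-\log\max_y\Pr[Y=y]$ and
\begin{align*}
\Hmin(Z|Y)&=\min_y \Hmin(Z|Y=y),\\
\Havg(Z|Y)&=-\log\E_{y\gets Y}2^{-\Hmin(Z|Y=y)},
\end{align*}
where $y$ ranges over the support of $Y$.
\end{definition}

\begin{definition}[Flatness]
A random variable is \emph{$\delta$-flat} if any two of its nonzero probabilities have ratio at most $2^\delta$.
\end{definition}

\subsection{Spoilers}

\begin{definition}[Spoiler]
An \emph{$(\cF,\delta,\epsilon)$-spoiler of size $N$} for $X$ is a random variable $S\in[N]\cup\{\bot\}$, jointly distributed with $X$, such that
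\begin{enumerate}[(a)]
\item $\Pr[S=\bot]\le\epsilon$;
\item for every $I\in\cF$ and every $s\in[N]$ of positive probability, $X_I$ conditioned on $S=s$ is $\delta$-flat.
\end{enumerate}
It is \emph{deterministic} if $S$ is a function of $X$.
\end{definition}

The number of spoiled bits is $\log N$. A deterministic spoiler is the same thing as a collection $\cB$ of disjoint subsets of the support of $X$, of total probability at least $1-\epsilon$, on each of which the given marginals are $\delta$-flat.

\section{Auxiliary Lemmas}\label{sec:aux}

The facts in this section are standard. The first one turns flatness into a chain rule.

\begin{lemma}[Flatness gives the chain rule]\label{lem:chain}
Let $Y$ and $(Y,Z)$ be $\delta$-flat, and let $\Delta=\Hmin(Y,Z)-\Hmin(Y)$. Then every nonzero $\Pr[Z=z|Y=y]$ lies in $[2^{-\Delta-\delta},2^{-\Delta+\delta}]$. Consequently $\Hmin(Z|Y)$, $\Havg(Z|Y)$ and $H_1(Z|Y)$ are all within $\delta$ of $\Delta$.
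\end{lemma}
\begin{proof}
The nonzero probabilities of a $\delta$-flat variable $W$ lie in $2^{-\Hmin(W)}\cdot[2^{-\delta},1]$. Apply this to $(Y,Z)$ and to $Y$, and divide.
\end{proof}

To build a spoiler it is enough to find one large flat piece.

\begin{lemma}[Exhaustion]\label{lem:greedy}
Suppose that for every distribution $p$ on $\cX^t$ there is a measure $0\le q\le p$ of mass at least $\beta>0$ whose normalization has a $\delta$-flat $I$-marginal for every $I\in\cF$. Then for $0<\epsilon<1$ every source has an $(\cF,\delta,\epsilon)$-spoiler of size at most $\lceil\beta^{-1}\ln(1/\epsilon)\rceil$. If $q$ is always the restriction of $p$ to a set, the spoiler is deterministic.
\end{lemma}
\begin{proof}
Subtract such a measure from $p_X$, apply the assumption to the normalized remainder, and repeat. This gives measures $q_1,\ldots,q_N$ with $\sum_sq_s\le p_X$ and a remainder of mass at most $(1-\beta)^N\le e^{-\beta N}$. Put $\Pr[X=x,S=s]=q_s(x)$ and assign the remainder to $\bot$.
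\end{proof}

\begin{lemma}[Level sets]\label{lem:level}
Let $p$ be a distribution on at most $2^L$ points, where $L\ge1$, and let $0<\delta\le1$. There is a set $A$ with $p(A)\ge\delta/(6L)$ on which $p$ is positive and varies by a factor of at most $2^\delta$.
\end{lemma}
\begin{proof}
The points with $p(x)>2^{-L-1}$ carry at least half of the mass. Their values $-\log p(x)$ are covered by $\lceil(L+1)/\delta\rceil\le3L/\delta$ intervals of length $\delta$.
\end{proof}

\begin{lemma}[Harmonic pigeonhole]\label{lem:harm}
For any $b_1,\ldots,b_k\ge0$ there is $j$ with $jb_j\ge h_k^{-1}\sum_ib_i$.
\end{lemma}
\begin{proof}
We have $\sum_ib_i\le(\max_j jb_j)\sum_i1/i$.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Given thresholds $\tau_I>0$ for $I\in\cF$, one can delete at most $\sum_I\tau_I\nu_I(B)$ points from a finite set $B$ so that every $I$-fiber of the remaining set has size at least $\tau_I$.
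\end{lemma}
\begin{proof}
As long as some $I$-fiber is smaller than $\tau_I$, delete it. Each pair $(I,x_I)$ is used at most once.
\end{proof}

\begin{lemma}[Bounded differences \cite{McD89}]\label{lem:mcd}
Let $Y$ be a function of finitely many independent variables, such that changing the $j$-th variable changes $Y$ by at most $c_j$. Then for $\lambda>0$
\[
\Pr[|Y-\E Y|\ge\lambda]\le2\exp\Big(-2\lambda^2\Big/\sum\nolimits_jc_j^2\Big).
\]
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Chain Rules}

Throughout, $0<\epsilon<1$.

\begin{theorem}[Prefixes]\label{thm:prefix}
The following hold for all $t\ge1$ and $M\ge2$.
\begin{enumerate}[(a)]
\item For $0<\delta\le1$, every source has a deterministic $(\cP,\delta,\epsilon)$-spoiler $\cB$ consisting of regular trees, with
\[
|\cB|\le\big\lceil18\,t\,\delta^{-1}h_M^t\ln(1/\epsilon)\big\rceil .
\]
\item Every source has a $(\cP,0,\epsilon)$-spoiler, possibly randomized, of size at most $\lceil t\,h_M^t\ln(1/\epsilon)\rceil$.
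\item There is a source for which, for all $\delta\ge0$, every $(\cP,\delta,\epsilon)$-spoiler has size at least $(1-\epsilon)(2^{-\delta}h_M)^t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Union-closed families]\label{thm:main}
Let $\cF$ consist of $m$ nonempty subsets of $[t]$.
\begin{enumerate}[(a)]
\item If $\cF$ is union-closed and $0<\delta\le1$, then every source has a deterministic $(\cF,\delta,\epsilon)$-spoiler $\cB$ with
\[
|\cB|\le\big\lceil C_m\,(tn)^m\,\delta^{-(2m-1)}\ln(1/\epsilon)\big\rceil,
\]
where $C_m$ depends only on $m$.
\item If $R=\lfloor n/(m(m+2))\rfloor\ge1$, there is a source for which, for all $\delta\ge0$, every $(\cF,\delta,\epsilon)$-spoiler has size at least $(1-\epsilon)2^{-1-\delta}R^m$.
\end{enumerate}
\end{theorem}

\begin{remark}[Keeping the unconditioned guarantee]
One can have \eqref{eq:oldflat} in addition to conditional flatness. Discard the points with $p_X(x)<\epsilon/(2M^t)$. For the others, the numbers $r_i(x)=-\log p_X(x_i|x_{<i})$ sum to at most $\Lambda=tn+\log(2/\epsilon)$. Grouping by $(\lfloor r_i(x)/\delta\rfloor)_{i\le t}$ gives at most $\binom{\lfloor\Lambda/\delta\rfloor+t}{t}\le(e+e\Lambda/(t\delta))^t$ cells. Apply Theorem~\ref{thm:prefix}(a) with error $\epsilon/2$ inside each cell. The total cost is
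\[
t\cdot O\Big(\log\Big(2+\frac{n+t^{-1}\log(1/\epsilon)}{\delta}\Big)\Big)
\]
bits. This recovers \cite[Theorem 1]{Sko17} without its $t\log t$ term.
\end{remark}

\begin{corollary}[Entropies after spoiling]\label{cor:chain}
Let $\cF$ be union-closed and let $S$ be an $(\cF,\delta,\epsilon)$-spoiler for $X$. Let $X'$ be $X$ conditioned on $S=s$, for some $s\ne\bot$ of positive probability.
\begin{enumerate}[(a)]
\item For all $I,J\in\cF$,
\[
\Hmin(X'_J|X'_I)=\Hmin(X'_{I\cup J})-\Hmin(X'_I)\pm\delta,
\]
and the same holds with $\Havg$ or $H_1$ on the left.
\item If $\sum_{I\in\cF}\lambda_IH_1(Y_I)\ge0$ for all sources $Y$, then
\[
\sum_{I\in\cF}\lambda_I\Hmin(X'_I)\ge-\delta\sum_{I\in\cF}|\lambda_I|.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Lemma~\ref{lem:chain}. For (b), a $\delta$-flat variable $W$ satisfies $0\le H_1(W)-\Hmin(W)\le\delta$.
\end{proof}

In particular, the spoiler of Theorem~\ref{thm:prefix}(b) makes the chain rule for prefixes exact.

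\subsection{Flattening Prefixes}

\begin{claim}[Large regular trees]\label{cl:tree}
Every nonempty $A\subseteq\cX^t$ contains a regular tree $T$ with $|T|\ge h_M^{1-t}|A|$.
\end{claim}
\begin{proof}
We go through $i=t,t-1,\ldots,2$. Suppose that for each $j\ge i$ all $[j]$-fibers of the current set have the same size; this is trivial for $i=t$. For $d\in[M]$, let $b_d$ be the number of prefixes of length $i-1$ with at least $d$ extensions to length $i$. Then $\sum_db_d$ is the number of $[i]$-fibers. Choose $d$ by Lemma~\ref{lem:harm}. Under each of the $b_d$ prefixes keep exactly $d$ whole $[i]$-fibers, and delete everything else. At least a fraction $1/h_M$ of the points remains, and the assumption now holds for $i-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
(a) Given a distribution $p$, take $A$ from Lemma~\ref{lem:level} with $L=tn$, and $T\subseteq A$ from Claim~\ref{cl:tree}. All $[i]$-fibers of $T$ have the same size, and $p$ varies on $T$ by a factor of at most $2^\delta$. Hence every prefix is $\delta$-flat given $T$. Since $n\ln2\le h_M$,
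\[
p(T)\ge\frac12\cdot h_M^{1-t}\cdot\frac{\delta}{6tn}\ge\frac{\delta}{18\,t\,h_M^t}.
\]
Now apply Lemma~\ref{lem:greedy}.

(b) Let $p_1\ge p_2\ge\cdots$ be the values of $p$. Grouping the terms of the harmonic sum in blocks of length $k$ shows that $h_{kl}\le h_k+h_l$, so $h_{M^t}\le th_M$. By Lemma~\ref{lem:harm}, $jp_j\ge1/(th_M)$ for some $j$. Apply Claim~\ref{cl:tree} to the $j$ most likely points, and let $q$ give mass $p_j$ to each point of $T$. Then $q\le p$, its prefix marginals are exactly flat, and its mass is at least $1/(th_M^t)$. Apply Lemma~\ref{lem:greedy} again.

(c) Identify $\cX$ with $[M]$, and let the blocks be independent with $\Pr[X_i=k]=1/(kh_M)$. Fix $s\neq\bot$ of positive probability, and write $q(x_{\le i})=\Pr[X_{\le i}=x_{\le i},S=s]$. Build $x$ from left to right, taking as $x_i$ the largest symbol with $q(x_{\le i})>0$. Then $x_{<i}$ has at most $x_i$ extensions of positive mass. By flatness, $q(x_{<i})\le2^\delta x_i\,q(x_{\le i})$. Multiplying these inequalities gives
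\[
\Pr[S=s]\le2^{t\delta}\Pr[X=x]\prod_ix_i=(2^\delta/h_M)^t .
\]
The values $s\ne\bot$ have total probability at least $1-\epsilon$, and the bound follows.
\end{proof}

\subsection{Flattening a Union-Closed Family}

Call a set \emph{$\delta$-balanced} if, for every $I\in\cF$, the sizes of any two of its $I$-fibers have ratio at most $2^\delta$. Theorem~\ref{thm:main}(a) rests on the following statement about sets.

\begin{proposition}[Large balanced subsets]\label{prop:sets}
Let $\cF$ be union-closed with $[t]\in\cF$. Let $L\ge1$ and $0<\delta\le1$. Every set $A$ of $t$-tuples with $1\le|A|\le2^L$ has a $\delta$-balanced subset $T$ with
\[
|T|\ge c_m(\delta^2/L)^{m-1}|A|,
\]
where $c_m>0$ depends only on $m$.
\end{proposition}

We prove it through four claims. Fix $\cF$, $L$, $\delta$ and $A$. All index sets in the proof belong to $\cF$.

A \emph{profile} is an integer vector $a=(a_I)_{I\in\cF}$ with entries in $[0,L]$, such that $a_{[t]}=0$ and $a_I\ge a_J$ whenever $I\subseteq J$. For $K\ge1$, a set is \emph{$(a,K)$-regular} if, for every $I$, all its $I$-fibers have size in $[2^{a_I}/K,\,K2^{a_I}]$. The empty set qualifies.

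We call $I$ \emph{closed} for $a$ if $a_I>a_J$ for all $J\supsetneq I$. Thus $[t]$ is always closed. For any $I$, a maximal $J\supseteq I$ with $a_J=a_I$ is closed. Therefore
\begin{align}\label{eq:closure}
a_I=\max\{a_J: J\supseteq I,\ J\text{ closed}\},
\end{align}
and a profile is determined by its closed sets and its values on them.

The first claim adapts the potential argument of \cite{ANSTV07}. It matters later that each profile is used only once.

\begin{claim}[Coarse partition]\label{cl:coarse}
Let $Q=(2em)^{3m}$ and $K_0=2Q$. There are $(a,K_0)$-regular sets $B_a\subseteq A$, one for each profile $a$, with $\sum_a|B_a|\ge|A|/12$.
\end{claim}
\begin{proof}
Choose a partition of $A$ into nonempty parts that minimizes $\sum_B|B|\psi(B)$, where
\[
\psi(B)=\sum_I\log\nu_I(B)-3m\log|B|.
\]
Assign to a part $B$ the profile
\[
a_I=\lfloor\log|B|\rfloor-\lfloor\log\nu_I(B)\rfloor .
\]
Then $2^{a_I-1}<|B|/\nu_I(B)<2^{a_I+1}$.

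\emph{Merging.} Suppose that two parts have the same profile and the same value of $\lfloor\log|B|\rfloor$. Their sizes, and their values of each $\nu_I$, then agree up to a factor $2$. Compared with either part, their union is at least $3/2$ times as large and has at most $3$ times as many $I$-fibers. Since $(3/2)^3>3$, the union has smaller $\psi$ than both parts, contradicting minimality.

So parts with a common profile have distinct values of $\lfloor\log|B|\rfloor$. Summing a geometric series, the largest of them holds at least a third of their points. We keep only this part for each profile.

\emph{Splitting.} Fix a kept part $B$ and a set $I$. Let $B'$ be the union of the $I$-fibers of size greater than $Q|B|/\nu_I(B)$, and suppose that $\theta=|B'|/|B|>0$. We have $\nu_I(B')<\nu_I(B)/Q$, so $\theta<1$. No $\nu_J$ grows on passing to a subset, hence
\begin{align*}
\psi(B')&\le\psi(B)-\log Q+3m\log\tfrac1\theta,\\
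\psi(B\setminus B')&\le\psi(B)+3m\log\tfrac1{1-\theta}.
\end{align*}
Also $(1-\theta)\log\frac1{1-\theta}\le\theta\log e$. Splitting $B$ into $B'$ and $B\setminus B'$ thus changes the objective by at most
\[
\theta|B|\big(3m\log(e/\theta)-\log Q\big).
\]
By minimality this is nonnegative, which means $\theta\le1/(2m)$.

Delete these large fibers for all $I$ at once. At least $|B|/2$ points remain, and all $I$-fibers now have size at most $K_0 2^{a_I}$. Lemma~\ref{lem:prune} with $\tau_I=2^{a_I}/K_0$ deletes at most $2m|B|/K_0\le|B|/4$ further points. Let $B_a$ be what is left, and put $B_a=\emptyset$ for unused profiles.
\end{proof}

For a profile $a$, a set $J$ and an integer $k\ge0$, define $a^{J,k}$ by
\begin{align}\label{eq:reduce}
a^{J,k}_U=\max\{a_{U\cup J},\;a_U-k\}\qquad(U\in\cF).
\end{align}
This uses that $\cF$ is union-closed. The result is again a profile. It agrees with $a$ on all supersets of $J$, and $a^{J,0}=a$.

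\begin{claim}[Thinning]\label{cl:thin}
Let $B$ be $(a,K)$-regular, and put $a'=a^{J,k}$ and $K'=16m^2K^3$. Then $B$ has an $(a',K')$-regular subset of size at least $2^{-k}|B|/K'$. On this subset, $x_U$ determines $x_J$ for every $U$ with $a_U-k\le a_{U\cup J}$.
\end{claim}
\begin{proof}
Keep each $J$-fiber of $B$ independently with probability $\theta=2^{-k}/(4mK^2)$, and let $B^*$ be the union of the kept fibers. For $x\in B^*$ put
\[
\xi_U(x)=|\{y\in B^*:y_U=x_U,\ y_J\ne x_J\}|.
\]
Given $x\in B^*$, the mean of $\xi_U(x)$ is at most $\theta K2^{a_U}=2^{a_U-k}/(4mK)$. Let
\[
B'=\{x\in B^*:\xi_U(x)<2^{a_U-k}/K\text{ for all }U\}.
\]
Markov's inequality and a union bound give $\E|B'|\ge\frac34\theta|B|$. The $U$-fiber of $B'$ through $x$ has size at most
\[
K2^{a_{U\cup J}}+\xi_U(x)\le2K2^{a'_U}\le K'2^{a'_U}.
\]

For the lower bound on fiber sizes, we count fibers in two ways:
\begin{align*}
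\nu_U(B')&\le\nu_U(B)\le K2^{-a_U}|B|,\\
\E\,\nu_U(B')&\le\theta\,\nu_{U\cup J}(B)\le K2^{-k-a_{U\cup J}}|B|.
\end{align*}
Together these give $\E\,\nu_U(B')\le K2^{-k-a'_U}|B|$. Apply Lemma~\ref{lem:prune} to $B'$ with $\tau_U=2^{a'_U}/K'$. The expected loss is at most $mK2^{-k}|B|/K'=\theta|B|/4$. Some outcome therefore leaves an $(a',K')$-regular set of size at least $\theta|B|/2\ge2^{-k}|B|/K'$.

Finally, let $a_U-k\le a_{U\cup J}$ and $x\in B'$. The points counted by $\xi_U(x)$ form a union of whole $(U\cup J)$-fibers of $B$. Each such fiber has size at least $2^{a_{U\cup J}}/K>\xi_U(x)$. Hence $\xi_U(x)=0$.
\end{proof}

Call a profile \emph{$D$-separated} if $2^{a_I-a_J}>D$ whenever $I$ is closed and $J\supsetneq I$. For such profiles, a constant loss is enough to pass from the factor $K$ to the factor $2^\delta$.

\begin{claim}[Equalizing]\label{cl:equal}
For every $K\ge1$ there is $C=C(m,K)\ge2$ with the following property. If $a$ is $D$-separated with $D\ge CL/\delta^2$, then every $(a,K)$-regular set $B\subseteq A$ has a $\delta$-balanced subset of size at least $|B|/C$.
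\end{claim}
\begin{proof}
First apply Claim~\ref{cl:thin} with $k=0$ once for each $J\in\cF$. This keeps the profile. The new regularity constant and the loss in size are bounded in terms of $m$ and $K$, and we continue to write $B$ and $K$. Now $x_U$ determines $x_J$ whenever $U\subseteq J$ and $a_U=a_J$. By \eqref{eq:closure}, every $U$ has the same fibers as some closed set, in $B$ and in all its subsets. It is thus enough to balance the family $\cC$ of closed sets.

For $I\in\cC$ and $x\in B$, let $z_I(x)$ be the size of the $I$-fiber through $x$ divided by $2^{a_I}$. Then $z_I(x)\in[1/K,K]$ and $z_{[t]}(x)=1$. Define positive numbers $g_I(x)$ recursively by
\begin{align}\label{eq:mobius}
\prod_{J\in\cC,\ J\subseteq I}g_J(x)=z_I(x)\qquad(I\in\cC).
\end{align}
By induction, $g_I(x)$ depends only on $x_I$. If $\cC$ is listed in order of increasing size, induction also gives $|\log g_I(x)|\le2^{j-1}\log K$ for the $j$-th set $I$. So $g_I(x)\le G$, where $G=K^{2^m}$.

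For each $I\in\cC$ and each $I$-fiber, toss an independent coin with success probability $g_I(x)/G$, where $x$ is any point of the fiber. Each point of $B$ has one coin for each $I\in\cC$. Let $T$ be the set of points all of whose coins succeed. By \eqref{eq:mobius} for $I=[t]$,
\begin{align}\label{eq:size}
\E|T|=G^{-|\cC|}|B|\ge G^{-m}|B|.
\end{align}

Fix $I\in\cC\setminus\{[t]\}$ and an $I$-fiber $F$ of $B$. Let $\cC_I=\{J\in\cC:J\not\subseteq I\}$, and let $Y_F$ count the points of $F$ whose coins succeed for all $J\in\cC_I$. The remaining coins are shared by all points of $F$. Therefore $|T\cap F|$ equals either $0$ or $Y_F$. Dividing \eqref{eq:mobius} for $[t]$ by \eqref{eq:mobius} for $I$, we get
\[
\E Y_F=\sum_{x\in F}\frac{G^{-|\cC_I|}}{z_I(x)}=G^{-|\cC_I|}2^{a_I}=:\mu_I .
\]
This value does not depend on $F$.

For $J\in\cC_I$, the coin of a $J$-fiber $F'$ changes $Y_F$ by at most $|F\cap F'|$. Since $I$ is closed and $I\cup J\supsetneq I$,
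\[
|F\cap F'|\le K2^{a_{I\cup J}}\le K2^{a_I}/D .
\]
Summed over all these coins, the numbers $|F\cap F'|$ give at most $m|F|\le mK2^{a_I}$. Their squares thus sum to at most $mK^24^{a_I}/D$. By Lemma~\ref{lem:mcd},
\[
\Pr\Big[|Y_F-\mu_I|\ge\frac{\delta\mu_I}4\Big]\le2\exp\Big(-\frac{\delta^2D}{8mK^2G^{2m}}\Big).
\]

There are at most $m2^L$ pairs $(I,F)$, and $\delta^2D\ge CL$ with $L\geq 1$. If $C$ is large in terms of $m$ and $K$, the probability that any such deviation occurs is at most $G^{-m}/2$. By \eqref{eq:size} and $|T|\le|B|$, some outcome has no deviation and has $|T|\ge G^{-m}|B|/2$. This $T$ is $\delta$-balanced, because $(1+\delta/4)/(1-\delta/4)\le2^\delta$ for $0<\delta\le1$ and the $[t]$-fibers are single points. Enlarging $C$ to cover the losses in size completes the proof.
\end{proof}

It remains to reach a separated profile at a small enough cost. Fix $D\ge L+1$. For each profile $a$ that is not $D$-separated, fix a closed $I$ and a $J\supsetneq I$ with $k:=a_I-a_J\le\log D$. Call $a'=a^{J,k}$ the \emph{successor} of $a$. Define the \emph{cost} of a profile by
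\[
w(a)=\begin{cases}1&\text{if $a$ is $D$-separated},\\ 2^k\,w(a')&\text{otherwise.}\end{cases}
\]

\begin{claim}[Total cost]\label{cl:count}
Every profile reaches a $D$-separated one in fewer than $m$ successor steps, so $w$ is well defined. Moreover, $\sum_aw(a)=O_m(D^{m-1})$.
\end{claim}
\begin{proof}
Let $a'$ be the successor of $a$, and let $U$ be closed for $a'$. We show that $U$ is closed for $a$, and that
\begin{align}\label{eq:decode}
a_U=\begin{cases}a'_U&\text{if }J\subseteq U,\\ a'_U+k&\text{otherwise.}\end{cases}
\end{align}
If $J\subseteq U$, the two profiles agree on all supersets of $U$, and both assertions follow. Otherwise $a'_U>a'_{U\cup J}=a_{U\cup J}$, so \eqref{eq:reduce} forces $a'_U=a_U-k$. For $U'\supsetneq U$ we then have
\[
a_U-k=a'_U>a'_{U'}\ge a_{U'}-k,
\]
so $U$ is closed for $a$.

The set $I$ is closed for $a$ but not for $a'$, since $a'_I=a_J=a'_J$. Define the \emph{rank} of a profile as the number of its closed sets other than $[t]$. It is at most $m-1$, and we have shown that it drops at every step.

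Let $W_r$ be the total cost of the profiles of rank $r$. Each entry of a profile has at most $L+1\le D$ possible values. By \eqref{eq:closure}, the separated profiles contribute at most $2^mD^r$ to $W_r$. Any other profile $a$ of rank $r$ is determined by the following data:
\begin{itemize}
\item its successor $a'$, of some rank $r'<r$;
\item the pair $(I,J)$ and the family of closed sets of $a$, for which there are at most $m^22^m$ choices;
\item the integer $k$, with $0\le k\le\log D$;
\item the values of $a$ on the $r-r'-1$ sets other than $I$ that are closed for $a$ but not for $a'$.
\end{itemize}
Indeed, $a_I=a'_J+k$, and \eqref{eq:decode} supplies the values on the remaining closed sets. The factors $2^k$ sum to at most $2D$ over the possible $k$. Hence
\[
W_r\le2^mD^r+m^22^{m+1}\sum_{r'<r}D^{r-r'}W_{r'} .
\]
Dividing by $D^r$ and using induction on $r$ gives $W_r=O_m(D^r)$.
\end{proof}

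\begin{proof}[Proof of Proposition~\ref{prop:sets}]
Starting from $K_0$, put $K_{j+1}=16m^2K_j^3$. Let $C=C(m,K_m)$ be as in Claim~\ref{cl:equal}, and let $D=CL/\delta^2\ge L+1$. By Claims~\ref{cl:coarse} and~\ref{cl:count}, some profile $a$ satisfies
\[
\frac{|B_a|}{w(a)}\ge\frac{\sum_b|B_b|}{\sum_bw(b)}=\Omega_m\Big(\frac{|A|}{D^{m-1}}\Big).
\]
Apply Claim~\ref{cl:thin} to $B_a$ repeatedly, following the successors of $a$. We end with a $D$-separated profile $a^*$ and an $(a^*,K_m)$-regular set of size at least $K_m^{-m}|B_a|/w(a)$. Claim~\ref{cl:equal} gives the required subset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The union $I^*$ of all members of $\cF$ belongs to $\cF$. A deterministic spoiler for $X_{I^*}$ is also one for $X$, so we may assume that $I^*=[t]$. Given a distribution $p$, apply Lemma~\ref{lem:level} and then Proposition~\ref{prop:sets}, both with $L=tn$ and accuracy $\delta/2$. We obtain a set $T$ with
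\[
p(T)\ge\frac12\cdot\frac{\delta}{12L}\cdot c_m\Big(\frac{\delta^2}{4L}\Big)^{m-1}.
\]
On $T$, the point masses and the sizes of the $I$-fibers each vary by a factor of at most $2^{\delta/2}$. So every marginal in $\cF$ is $\delta$-flat given $T$. Lemma~\ref{lem:greedy} finishes the proof.
\end{proof}

\subsection{The Matching Lower Bound}

We mix $R^m$ flat sources with well separated entropy vectors. One flat piece can then hold only about as much mass as one of these sources.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a real vector $v$ indexed by the nonempty subsets of $[t]$, put $\ell_I(v)=\sum_{J:J\cap I\ne\emptyset}v_J$. For every $U\subseteq[t]$,
\[
\sum_{\emptyset\ne J\subseteq U}v_J=\ell_{[t]}(v)-\ell_{[t]\setminus U}(v).
\]
If all $\ell_I(v)$ vanish, induction on $|U|$ therefore gives $v=0$. So the $2^t-1$ forms $\ell_I$ with $I\neq\emptyset$ are linearly independent. In particular, there is a family $\mathcal J$ of $m$ nonempty sets such that $v\mapsto(\ell_I(v))_{I\in\cF}$ is injective on vectors supported on $\mathcal J$.

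Let $V$ be uniform on $\{0,\ldots,R-1\}^{\mathcal J}$. Given $V=v$, draw independent uniform bit strings $Z_J$ of length $(m+1)v_J$ for $J\in\mathcal J$. Put
\[
X_i=\big(V,(Z_J)_{J\in\mathcal J,\,J\ni i}\big).
\]
A block takes at most $R^m2^{m(m+1)R}\le2^{m(m+2)R}\le M$ values, so it can be encoded in $\cX$. For $I\in\cF$, the variable $X_I$ determines $V$. Given $V=v$, it is uniform on $2^{(m+1)\ell_I(v)}$ values.

Fix a spoiler $S$ and a value $s\ne\bot$ of positive probability. Let $\mathcal V$ be the support of $V$ given $S=s$, and let $b_I=\max_{v\in\mathcal V}\ell_I(v)$. Some nonzero probability $\Pr[X_I=y,S=s]$ is at most $R^{-m}2^{-(m+1)b_I}$. By flatness, all of them are at most $2^\delta$ times this bound. For $v\in\mathcal V$ put $j(v)=\max_{I\in\cF}(b_I-\ell_I(v))$. Taking an $I$ that attains this maximum and summing over the values of $X_I$ compatible with $v$, we get
\[
\Pr[V=v,S=s]\le2^\delta R^{-m}2^{-(m+1)j(v)} .
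\]
By injectivity, at most $(j+1)^m\le2^{mj}$ vectors $v\in\mathcal V$ have $j(v)=j$. Hence
\[
\Pr[S=s]\le2^\delta R^{-m}\sum_{j\ge0}2^{-j}=2^{1+\delta}R^{-m}.
\]
Summing over $s\ne\bot$ proves the bound.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Nearly Uniform Partitions of Sets}

For a set $T$ of $t$-tuples and disjoint $I,J\subseteq[t]$, consider the nonempty sections $\{x_J:x\in T,\ x_I=y\}$. Call $T$ \emph{$\beta$-uniform} if, for all such $I$ and $J$, their sizes agree up to a factor $\beta$. This is the property obtained in \cite[Theorem 3]{ANSTV07} with $\beta=\beta_t$.

\begin{corollary}[Uniformity arbitrarily close to one]\label{cor:sets}
Let $0<\delta\le1$. Every finite set $A$ of $t$-tuples with $|A|\ge2$ can be partitioned into
\[
O_t\big(\delta^{-2(2^t-2)}\log^{2^t-1}|A|\big)
\]
parts that are $2^\delta$-uniform.
\end{corollary}
\begin{proof}
Let $\cF$ consist of all nonempty sets and let $L=\log|A|$. Repeatedly remove a $(\delta/2)$-balanced subset given by Proposition~\ref{prop:sets}. Each step removes at least a fraction $\rho=\Omega_t((\delta^2/L)^{2^t-2})$ of what is left. So nothing remains after $\lfloor\rho^{-1}\ln|A|\rfloor+1$ steps. The size of a section is the number of $(I\cup J)$-fibers inside one $I$-fiber. In a $(\delta/2)$-balanced set this varies by a factor of at most $2^\delta$.
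\end{proof}

For $t=2$, the edge set $E$ of any bipartite graph with $|E|\geq2$ thus splits into $O(\delta^{-4}\log^3|E|)$ subgraphs. In each of them, the nonzero degrees on either side agree up to a factor $2^\delta$.

\subsection{Chain Rules for Arbitrary Subsets}

A cost exponential in $t$ is forced by the chain rule itself, even if flatness is not requested.

\begin{corollary}[The cost of subset chain rules]\label{cor:lower}
Let $t\ge2$, $m=2^{t-1}-1$ and $R=\lfloor n/(m(m+2))\rfloor\ge1$. There is a source $X$ with the following property. Let $\cB$ be a collection of disjoint sets of total probability at least $1-\epsilon$, such that
\[
\Hmin(X_t|X_I,B)\ge\Hmin(X_t,X_I|B)-\Hmin(X_I|B)-\delta
\]
for all $B\in\cB$ and all nonempty $I\subseteq[t-1]$. Then $|\cB|\ge(1-\epsilon)2^{-1-\delta}R^m$.
\end{corollary}
\begin{proof}
Let $X_{<t}$ be the source from the proof of Theorem~\ref{thm:main}(b), for the family $\cF$ of all nonempty subsets of $[t-1]$. Let $X_t$ consist of $V$ and the concatenation of all the $Z_J$, padded with fresh uniform bits to length $m(m+1)R$. This block also fits in $\cX$. It determines $X$, and $X$ is uniform on its support.

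We may assume that each $B$ lies in this support. Then $\Hmin(X_t|X_I,B)$ is the logarithm of the smallest size of an $I$-fiber of $B$. The difference $\Hmin(X_t,X_I|B)-\Hmin(X_I|B)$ is the logarithm of the largest size. So the assumption says that $X_I$ is $\delta$-flat given $B$. The index of the part is therefore an $(\cF,\delta,\epsilon)$-spoiler for $X_{<t}$, possibly randomized, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

For fixed $t,\delta,\epsilon$ this amounts to $(2^{t-1}-1)\log n-O(1)$ bits. When $t$ is a large constant and $n\to\infty$, it exceeds \eqref{eq:old}. So \cite[Corollary 1(a)]{Sko17} cannot hold with the stated number of parts. Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:chain} establish its conclusion with $(2^t-1)\log n+O_{t,\delta,\epsilon}(1)$ bits.

\subsection{Sampling}

To show that sampling blocks preserves the entropy rate \cite{NZ96,Vad03}, only lower bounds on the entropy of subsets are needed. These are available at the smaller cost of Theorem~\ref{thm:prefix}.

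\begin{corollary}[Splitting entropy among blocks]
For every part $B$ in Theorem~\ref{thm:prefix}(a) there are $k_1,\ldots,k_t\in[0,n]$ with $\sum_ik_i\ge\Hmin(X|B)$, such that for all $I\subseteq[t]$
\[
\Hmin(X_I|B)\ge\sum_{i\in I}k_i-\delta .
\]
\end{corollary}
\begin{proof}
Let $d_1,\ldots,d_t$ be the degrees of the regular tree $B$, and let $k_i=\log d_i$. Then $\sum_ik_i=\log|B|\geq\Hmin(X|B)$. At most $\prod_{i\notin I}d_i$ points of $B$ share a given value of $x_I$. Each has conditional probability at most $2^\delta/|B|$.
\end{proof}

An averaging sampler can now be applied directly to the function $i\mapsto k_i/n$.

\section{Conclusion}\label{sec:concl}

For fixed $t,\delta,\epsilon$, flattening a union-closed family of marginals costs $\log\log|\cX|$ bits per marginal in the worst case, up to an additive constant. For prefixes at accuracy $1/t$ and fixed error, the optimal rate is $\log h_{|\cX|}$ bits per block. We have not determined the best dependence on $\delta$ or the best constant $C_m$ in Theorem~\ref{thm:main}. We also leave open whether the exponent $m$ is correct for families that are not union-closed, and whether $O_{t,\epsilon}(\log\log|\cX|)$ randomized bits can make all marginals exactly flat.

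\end{document}
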